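# Multiplicative noise in the Calderón problem: Minimax rates and the role of adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under additive noise, a smooth conductivity can be recovered from boundary measurements only at a logarithmic rate. We show that under multiplicative noise the rate depends on how often the boundary data may be revised. We work in the unit ball of $\mathbb R^d$, $d\ge3$, with log-conductivities supported in the ball of radius $1/2$ and bounded in $H^s$, for an integer $s\ge d+5$. Suppose that $n$ scalar measurements are taken in $k$ adaptive rounds. Each has multiplicative noise of fixed size, for example Gaussian or Gamma, and additive noise of size $\sigma\in[0,1]$. For $k\le n^\kappa$ with $\kappa<1/(2d-1)$, the minimax $L^2$ error has exact order
$$\min\{k\log n,\ \log(n/\sigma)\}^{-s}.$$
With purely multiplicative noise, adaptive designs therefore achieve algebraic rates, while no fixed design improves on $(\log n)^{-s}$. For Gaussian noise with $\sigma>0$ and $\kappa<1/(4d-2)$, MAP estimators under a rescaled Gaussian prior and an explicit design attain the optimal rate.

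**Keywords.** Bayesian inverse problems, multiplicative noise, Calderón problem, adaptive design, MAP estimation.

## 1. Introduction

Let $\mathcal G$ be a forward operator acting on an unknown state $u$, and consider the observation
$$y=\eta^m\mathcal G(u)+\sigma\eta^a,\qquad \mathbb E\eta^m=1,\quad \mathbb E\eta^a=0.$$
This covers three noise models:

1. additive noise, when $\eta^m\equiv1$;
2. purely multiplicative noise, when $\sigma=0$;
3. mixed noise, otherwise.

Dunlop [8] proved well-posedness of the Bayesian inverse problem for the last two models. For mixed Gaussian noise he also proved small noise consistency of MAP estimators, and gave motivating arguments for the large data limit. In the purely multiplicative case he assumes that $\mathcal G$ stays away from zero, remarking that the data would otherwise become arbitrarily precise at a fixed noise level. That remark raises a basic question. If the experimenter can arrange for $\mathcal G(u)$ to be small, does multiplicative noise change the degree of ill-posedness?

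We answer this question for the Calderón problem [4], in which the conductivity $e^u$ in $\nabla\cdot(e^u\nabla p)=0$ is sought from boundary voltages and currents. Uniqueness for $d\ge3$ is due to Sylvester and Uhlmann [18]. Logarithmic stability was proved by Alessandrini [2] and sharpened by Novikov [14]. Mandache [13] showed that the logarithm is unavoidable; see [11, 17] for further instability and entropy bounds. The closest statistical result is that of Abraham and Nickl [1]. For additive Gaussian noise they obtain logarithmic upper and lower minimax bounds in the supremum norm, with different exponents. Better stability is known for certain finite-dimensional classes [3], and for certain random conductivities outside an event of small probability [19]. To our knowledge, minimax rates under multiplicative noise have not been determined.

Adaptive choice of boundary data has a long history in impedance tomography [9], and adjusting a known reference until the reading vanishes is the classical principle of the Wheatstone bridge. Adaptivity for noisy linear information is treated in [15]. Lower bounds in terms of the number of rounds are known for sparse and low-rank recovery [16, 10].

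In this article we use the bridge principle for the upper bound. The main work is the matching lower bound. Instability estimates such as [13] give conductivities whose data are close in absolute terms, whereas we need data that are close in relative terms, for boundary data of unrestricted frequency that may have been tuned to give a very small reading.

### 1.1. Our contributions

The following hold in the setting of Section 2.1.

- We determine the minimax rate jointly in $n$, $k$ and $\sigma$, for $k\le n^\kappa$ with $\kappa<1/(2d-1)$ (Theorem 2.2).
- For $\sigma=0$, we show that an adaptive design achieves error $O(n^{-s/(2d-1)})$ uniformly over a Sobolev ball. The best non-adaptive design has error of order $(\log n)^{-s}$.
- For mixed Gaussian noise and $\kappa<1/(4d-2)$, we show that MAP estimators based on our design converge at the optimal rate in the large data limit (Theorem 3.4).

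## 2. The measurement model

We first describe the experiment and state the main result. We then collect three properties of the forward map.

### 2.1. Designs and the minimax risk

Fix $d\ge3$, an integer $s\ge d+5$, and $M>0$. Let $B_r$ be the ball of radius $r$ about the origin in $\mathbb R^d$, let $D=B_1$, and set
$$E=\{u\in H^s(\mathbb R^d):\operatorname{supp}u\subset\overline B_{1/2}\},\qquad \mathcal U=\{u\in E:\|u\|_{H^s}\le M\}.$$
Let $p_u^f$ solve $\nabla\cdot(e^u\nabla p)=0$ in $D$ with $p=f$ on $\partial D$. The Dirichlet-to-Neumann form
$$\Lambda_u(f,g)=\int_De^u\,\nabla p_u^f\cdot\nabla p_u^g$$
is the boundary current produced by the voltage $f$, integrated against $g$. We give $\mathcal H=H^{1/2}(\partial D)/\mathbb R$ the inner product $\Lambda_0$, and write $\|\cdot\|$ for its norm and for the norm of bilinear forms on it. The data are
$$y_i=\eta_i^m\,\Lambda_u(f_i,g_i)+\sigma\eta_i^a,\qquad \|f_i\|,\|g_i\|\le1.\tag{2.1}$$

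**Assumptions 2.1.** The sequences $(\eta_i^m)$ and $(\eta_i^a)$ are i.i.d. and independent of each other. Moreover:

(i) $\mathbb E\eta^m=1$, $\mathbb E\eta^a=0$, and both variances are finite;

(ii) they have densities $\rho_m,\rho_a$ such that $z\rho_m(z)$ and $\rho_a(z)$ are of bounded variation.

Gaussian and Gamma multiplicative noise and Gaussian additive noise satisfy these assumptions.

In a *design with $k$ rounds*, at most $n$ measurements are split into $k$ consecutive blocks of fixed, possibly zero, sizes. Each pair $(f_i,g_i)$ is a measurable function of the data in earlier blocks and of an independent random seed. Thus $k=1$ is a non-adaptive design and $k=n$ allows full adaptivity. Define
$$\mathcal R(n,k,\sigma)=\inf_{\text{design},\ \hat u}\ \sup_{u\in\mathcal U}\mathbb E_u\|\hat u-u\|_{L^2},\qquad N=\min\{k\log n,\ \log(n/\sigma)\},$$
where $\log(n/0)=\infty$. Note that $N\ge\log n$ for $\sigma\le1$. Below, $c$, $C$ and $n_0$ denote positive constants depending only on $d,s,M,\kappa$ and the noise distributions.

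**Theorem 2.2 (Minimax rate).** *Let Assumptions 2.1 hold and let $0<\kappa<1/(2d-1)$. For all $n\ge n_0$, $1\le k\le n^\kappa$ and $\sigma\in[0,1]$,*
$$cN^{-s}\le\mathcal R(n,k,\sigma)\le CN^{-s}.$$
*The lower bound holds for all $1\le k\le n$. In addition, $\mathcal R(n,n,0)\le Cn^{-s/(2d-1)}$.*

This follows from Theorems 3.2 and 4.5. For fixed $\sigma>0$ the rate is $(\log n)^{-s}$ however many rounds are used.

### 2.2. Properties of the forward map

The weak formulation gives the identity
$$\Lambda_u(f,g)-\Lambda_v(f,g)=\int_D(e^u-e^v)\,\nabla p_v^f\cdot\nabla p_u^g.\tag{2.2}$$
Let $(e_\alpha)$ be an orthonormal basis of $\mathcal H$ consisting of real spherical harmonics. The gradients of their harmonic extensions are orthogonal on $B_{1/2}$, where one of degree $l$ has squared norm $2^{-2l-d+2}$. So if $u$ is supported in $\overline B_{1/2}$, and $f$ or $g$ contains only degrees greater than $L$, then
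$$|(\Lambda_u-\Lambda_0)(f,g)|\le C2^{-L}\|f\|\|g\|,\tag{2.3}$$
with $C$ depending on $\|u\|_\infty$. This decay is well known [13, 20].

For fixed $f,g$ and $S\subset D$, write
$$\mathcal G(u)=\Lambda_u(f,g),\quad a_u=\nabla p_u^f,\quad b_u=\nabla p_u^g,\quad W_S(u)=\|a_u\|_{L^2(S)}\|b_u\|_{L^2(S)}.$$
Let $\langle\cdot,\cdot\rangle_u$ be the inner product of $L^2(D,e^u\mathrm dx)^d$, and let $P_u$ be the orthogonal projection in this space onto $\nabla H_0^1(D)$.

**Lemma 2.3.** *Let $\|u\|_\infty\le1$, let $\psi\in L^\infty(D)$ vanish outside $S$, and let $|t|\|\psi\|_\infty\le1/4$. For $j\ge1$,*
$$\|\partial_t^ja_{u+t\psi}\|_{L^2(D)}\le C_j\|\psi\|_\infty^j\|a_u\|_{L^2(S)},\qquad|\partial_t^j\mathcal G(u+t\psi)|\le C_j\|\psi\|_\infty^jW_S(u).$$
*In particular $\|a_{u+t\psi}\|_{L^2(S)}\le C\|a_u\|_{L^2(S)}$, and likewise for $b$. Furthermore*
$$\partial_t^2\mathcal G(u+t\psi)|_{t=0}=\langle\psi a_u,\psi b_u\rangle_u-2\langle P_u(\psi a_u),\psi b_u\rangle_u.\tag{2.4}$$

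*Proof.* Put $\beta=e^{t\psi}-1$. We have $P_u((1+\beta)a_{u+t\psi})=0$ and $P_ua_u=0$, and $a_{u+t\psi}-a_u$ lies in the range of $P_u$. Together with (2.2), this gives
$$a_{u+t\psi}-a_u=\sum_{i\ge1}(-P_u\beta)^ia_u,\qquad\mathcal G(u+t\psi)-\mathcal G(u)=\sum_{i\ge0}\langle\beta(-P_u\beta)^ia_u,b_u\rangle_u.$$
For complex $t$ with $|t|\|\psi\|_\infty\le1/2$ we have $\|\beta\|_\infty<2/3$. The two series are holomorphic there and bounded by $C\|a_u\|_{L^2(S)}$ and $CW_S(u)$ respectively. Cauchy's estimates give the bounds, and the coefficient of $t^2$ gives (2.4). ∎

The next estimate is an $L^2$ variant of those in [2, 14]. We prove it in the appendix because the exact exponent is needed.

**Proposition 2.4.** *For $u_1,u_2\in\mathcal U$ and $T\ge1$,*
$$\|u_1-u_2\|_{L^2}\le C\big(T^{-s}+e^{CT}\|\Lambda_{u_1}-\Lambda_{u_2}\|\big).$$

## 3. Upper bounds and consistency of MAP estimators

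By (2.3), the response of a high-degree harmonic is known almost exactly. We use it as a reference against which the other entries of $\Lambda_u$ are balanced.

### 3.1. Null measurements

Fix integers $L,m\ge1$ and a constant $A\ge1$ with $\|\Lambda_u\|\le A$ on $\mathcal U$. Let $e_*$ be a basis element of degree $L+1$. The number $J$ of pairs $(e_\alpha,e_\beta)$ with both degrees at most $L$ satisfies $J\le CL^{2d-2}$. For such a pair and $|t|\le A$, take
$$f=\frac{e_\alpha+e_*}2,\qquad g=\frac{e_\beta-te_*}{2A}.$$
Both have norm at most one. By (2.3), uniformly on bounded subsets of $E$,
$$4A\,\Lambda_u(f,g)=\Lambda_u(e_\alpha,e_\beta)-t+O(2^{-L}).\tag{3.1}$$

The *null design* treats all $J$ pairs in parallel, starting from $t_0=0$. In round $j$ it repeats this measurement $m$ times with $t=t_{j-1}$ and forms the sample mean $\bar y$. It then defines $t_j$ as the projection of $t_{j-1}+4A\bar y$ onto $[-A,A]$. We take $m=\lfloor n/(kJ)\rfloor$.

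**Proposition 3.1.** *Let Assumptions 2.1(i) hold. There is $m_0\ge16$ such that for $m\ge m_0$, $u\in\mathcal U$ and $0\le j\le k$,*
$$\epsilon_j:=\mathbb E_u|t_j-\Lambda_u(e_\alpha,e_\beta)|\le C\big(m^{-j/4}+\sigma m^{-1/4}+2^{-L}\big).$$

*Proof.* Given the earlier rounds, $\bar y$ has mean $z=\Lambda_u(f,g)$ and standard deviation at most $Cm^{-1/2}(|z|+\sigma)$. Projection onto $[-A,A]$ does not increase the error. Hence (3.1) gives
$$\epsilon_j\le C_1m^{-1/2}(\epsilon_{j-1}+\sigma)+C2^{-L}.$$
For large $m$ we have $C_1m^{-1/2}\le m^{-1/4}\le1/2$. Now iterate from $\epsilon_0\le A$. ∎

**Theorem 3.2 (Upper bound).** *Both upper bounds in Theorem 2.2 hold under Assumptions 2.1(i).*

*Proof.* Let $\hat\Lambda$ have the entries $t_k$ on the measured pairs and the entries of $\Lambda_0$ elsewhere. Since $\mathcal U$ is compact in $L^\infty$, there is a measurable minimizer $\hat u$ of $\|\Lambda_v-\hat\Lambda\|$ over $v\in\mathcal U$. By (2.3) and Proposition 3.1,
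$$\mathbb E_u\|\Lambda_{\hat u}-\Lambda_u\|\le2\,\mathbb E_u\|\hat\Lambda-\Lambda_u\|\le CJ\big(m^{-k/4}+\sigma m^{-1/4}+2^{-L}\big).\tag{3.2}$$

Let $k\le n^\kappa$ and take $L=\lceil N\rceil$. Then $kJ\le Cn^{\kappa(2d-1)}(\log n)^{2d-2}$, so $m\ge n^{c}$ for some $c\in(0,1)$ and all large $n$. It follows that $m^{-k/4}\le e^{-cN/4}$ and $\sigma m^{-1/4}\le(\sigma/n)^{c/4}\le e^{-cN/4}$. As $J$ is polynomial in $N$, (3.2) is at most $Ce^{-c'N}$. Proposition 2.4, with $T$ a small multiple of $N$, gives the first bound.

For the second, let $\sigma=0$ and $k=L=\lfloor c\,n^{1/(2d-1)}\rfloor$, with $c$ so small that $m\ge m_0$. Then (3.2) is at most $CJ2^{-L}$, and Proposition 2.4 gives risk at most $CL^{-s}$. ∎

*Remark 3.3.* Let the true state $u^\dagger$ be drawn from any prior $\mu_0$ on $\mathcal U$, and let $\mu^y$ be the posterior under the null design. Given $y$, the law of $u^\dagger$ is $\mu^y$. Therefore
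$$\mathbb E\int\|u-u^\dagger\|_{L^2}\,\mu^y(\mathrm du)\le2\,\mathbb E\|\hat u-u^\dagger\|_{L^2}.$$
On average over the prior, the posterior thus contracts at the rates of Theorem 3.2.

### 3.2. MAP estimators for mixed Gaussian noise

Let $\eta^m$ and $\eta^a$ be Gaussian with variances $\tau^2>0$ and $1$, and let $0<\sigma\le1$. With $v(z)=\sigma^2+\tau^2z^2$ and $\mathcal G_i(u)=\Lambda_u(f_i,g_i)$, the negative log-likelihood is
$$\Phi(u;y)=\frac12\sum_i\left(\frac{(y_i-\mathcal G_i(u))^2}{v(\mathcal G_i(u))}+\log v(\mathcal G_i(u))\right).$$
Following the rescaling idea in [1], take the centred Gaussian prior on $C(\overline D)$ with Cameron–Martin space $(E,n^{1/4}\|\cdot\|_{H^s})$. The function $\Phi(\cdot;y)$ is bounded below and Lipschitz on bounded sets. MAP estimators are therefore the minimizers over $E$ of
$$I(u)=\Phi(u;y)+\frac{\sqrt n}2\|u\|_{H^s}^2;$$
see [6, 8, 12]. Minimizers exist because $E$ embeds compactly in $C(\overline D)$.

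**Theorem 3.4 (Large data limit).** *Let the noise be Gaussian as above, let $0<\kappa<1/(4d-2)$ and $k\le n^\kappa$, and use the null design with $L=\lceil N\rceil$. For every $u^\dagger\in\mathcal U$ and $n\ge n_0$, with probability at least $1-Cn^{-c}$, every minimizer $\hat u$ of $I$ satisfies*
$$\|\hat u-u^\dagger\|_{L^2}\le CN^{-s}.$$
*The constants do not depend on $\sigma\in(0,1]$.*

*Proof.* The data fall into $kJ$ groups of $m$ repeated measurements. For some $c>0$ and large $n$, we have $kJ\le n^{1/2-c}$ and $m\ge n^{1/2+c}$. Consider a group with sample mean $\bar y$, sample variance $S^2=m^{-1}\sum(y_i-\bar y)^2$, and predicted value $z=\mathcal G_i(u)$. Up to a term independent of $u$, it contributes $\frac m2K(z)$ to $\Phi$, where
$$K(z)=\frac{(\bar y-z)^2}{v(z)}+\left(\frac{S^2}{v(z)}-1-\log\frac{S^2}{v(z)}\right).$$
Both terms are non-negative.

Let $z^\dagger$ and $\hat z$ be the values predicted by $u^\dagger$ and $\hat u$. Given the earlier rounds, $mS^2/v(z^\dagger)$ has the $\chi^2_{m-1}$ law. Hence
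$$\mathbb EK(z^\dagger)=-\mathbb E\log(\chi^2_{m-1}/m)\le C/m.$$
By Markov's inequality, $\sum_{\rm groups}mK(z^\dagger)\le\sqrt n$ with probability at least $1-Cn^{-c}$. On this event, $I(\hat u)\le I(u^\dagger)$ gives
$$\sum_{\rm groups}mK(\hat z)+\sqrt n\,\|\hat u\|_{H^s}^2\le\sqrt n\,(1+M^2).$$
So $\|\hat u\|_{H^s}\le M+1$, and $K(\hat z),K(z^\dagger)\le Cn^{-c}$ in every group. The second term of $K$ then shows that $v(\hat z)$, $S^2$ and $v(z^\dagger)$ are comparable. The first term shows that
$$|\hat z-z^\dagger|\le Cn^{-c/2}(\sigma+|z^\dagger|).$$

Apply this to the $J$ groups of the last round. By (3.1) and (2.3),
$$\|\Lambda_{\hat u}-\Lambda_{u^\dagger}\|\le Z:=C\sum_{\text{last round}}\big(n^{-c/2}(\sigma+|z^\dagger|)+2^{-L}\big).$$
In that round $\mathbb E|z^\dagger|\le C(\epsilon_{k-1}+2^{-L})$, so
$$\mathbb EZ\le CJ\big(n^{-c/2}\sigma+n^{-c/2}m^{-(k-1)/4}+2^{-L}\big)\le Ce^{-c'N}.$$
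Since $N\ge\log n$, we have $Z\le e^{-c'N/2}$ except with probability $Cn^{-c'/2}$. Proposition 2.4, with $M+1$ in place of $M$, completes the proof. ∎

## 4. Lower bounds

When $\sigma=0$, the lower bound has to use the nonlinearity of the problem. The linearization of $\Lambda_u-\Lambda_0$ is $\int u\,\nabla p_0^f\cdot\nabla p_0^g$. For Calderón's harmonic functions $e^{\pm\xi'\cdot x}\cos(\xi\cdot x)$, with $\xi'\perp\xi$ and $|\xi'|=|\xi|$, this equals $-|\xi|^2\int u\cos(2\xi\cdot x)$. Normalizing the boundary data does not affect relative errors. One round of linearized data would therefore give any Fourier coefficient of $u$ to fixed relative accuracy.

We first construct two conductivities with exponentially close data. We then add a random perturbation, called a screen, which with high probability keeps any given measurement from being too small. Finally we nest $k$ screens, one for each round.

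### 4.1. A nearly invisible perturbation

Let $\mathbb Q_z$ be the law of $\eta^mz+\sigma\eta^a$. The following lemma is proved in the appendix.

**Lemma 4.1.** *Under Assumptions 2.1, and with $0/0=0$,*
$$d_{\rm TV}(\mathbb Q_z,\mathbb Q_{z'})\le\frac{C|z-z'|}{\max\{\sigma,|z|\}}.$$

Let $B_*$ be a ball of radius $1/16$ whose centre $x_*$ satisfies $|x_*|=1/8$. We use the Borsuk–Ulam theorem as in the theory of nonlinear widths [7].

**Lemma 4.2.** *Fix a sufficiently small $c_1>0$. For each integer $L\ge1$ there is a smooth $h$ supported in $B_*$, with $\|h\|_{H^s}=c_1$ and $\|h\|_{L^2}\ge cc_1L^{-s}$, such that*
$$|\mathcal G(\theta+h)-\mathcal G(\theta-h)|\le C2^{-L}W_{B_*}(\theta+h)$$
*for all $f,g\in\mathcal H$ and all $\theta$ that vanish on $B_*$ and satisfy $\|\theta\|_\infty\le1/2$.*

*Proof.* Split $[1/64,1/32]$ into $L+1$ equal intervals and place a rescaled copy of a fixed bump in each. As functions of $|x-x_*|$, these span an $(L+1)$-dimensional space on which $\|h\|_{H^s}\le CL^s\|h\|_{L^2}$.

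For $h$ in this space, let $\Lambda_h^*$ be the Dirichlet-to-Neumann form of $B_*$. By rotational symmetry it is diagonal in spherical harmonics, with one eigenvalue for each degree. The eigenvalues of degrees $1,\dots,L$ define a continuous map from the sphere $\{\|h\|_{H^s}=c_1\}$ to $\mathbb R^L$. By the Borsuk–Ulam theorem they agree at some pair $\pm h$. Applying (2.3), rescaled to $B_*$, to the remaining degrees gives $\|\Lambda_h^*-\Lambda_{-h}^*\|\le C2^{-L}$.

By (2.2) on $D$ and on $B_*$,
$$\mathcal G(\theta+h)-\mathcal G(\theta-h)=(\Lambda_h^*-\Lambda_{-h}^*)\big(p^f_{\theta-h}|_{\partial B_*},\,p^g_{\theta+h}|_{\partial B_*}\big).$$
By the Dirichlet principle, the two traces have norms at most $\|a_{\theta-h}\|_{L^2(B_*)}$ and $\|b_{\theta+h}\|_{L^2(B_*)}$. Lemma 2.3 bounds the first of these by $C\|a_{\theta+h}\|_{L^2(B_*)}$. ∎

### 4.2. Random screens

We use three standard elliptic estimates. They hold whenever $\|u\|_{C^4(\overline D)}\le2c_0$, for a sufficiently small $c_0=c_0(d)\le1/4$.

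**(E1)** If $p$ solves the equation in $B(x,\varrho)\subset D$ and $a=\nabla p$, then
$$|a(x)|+\varrho|\nabla a(x)|\le C\varrho^{-d/2}\|a\|_{L^2(B(x,\varrho))}.$$
This is the interior Schauder estimate combined with the Poincaré inequality.

**(E2)** For $1/4\le R\le1/2$, we have $\|a_u\|_{L^2(B_R)}\le C\max_{|x|=R}|a_u(x)|$. This follows by comparing the energy of $p_u^f$ in $B_R$ with that of a Lipschitz extension of its boundary values.

**(E3)** Let $G_u$ be the Dirichlet Green function and set $\Gamma_u(x)=\nabla_{x'}\nabla_xG_u(x',x)|_{x'=0}$. For $1/4\le|x|\le1/2$,
$$|\Gamma_u(x)|+|\nabla\Gamma_u(x)|+|\Gamma_u(x)^{-1}|\le C.$$
The first two bounds are Schauder estimates in each variable away from the diagonal. For the third, $\Gamma_0$ is a non-zero multiple of the Jacobian of $x(|x|^{-d}-1)$, whose eigenvalues $|x|^{-d}-1$ and $(1-d)|x|^{-d}-1$ do not vanish. As $u\to0$ in $C^4$, we have $G_u\to G_0$ in distributions. The Schauder bounds and the Arzelà–Ascoli theorem then give $\Gamma_u\to\Gamma_0$ uniformly on the annulus.

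**Proposition 4.3.** *There are $r_0>0$ and an integer $\nu\ge1$, depending only on $d$ and $s$, with the following property. For $0<r\le r_0$ and $1/4\le R\le1/3$, there is a countable family $\Psi(r,R)$ of smooth functions such that:*

*(i) each $\psi$ is supported in $B_r\cup\{R<|x|<R+4r\}$, and $\sum_\psi\|\psi\|_{C^s}\le r$;*

*(ii) if $\|w\|_{C^4}\le c_0$, $f,g\in\mathcal H$, and $u=w+r\sum_\psi t_\psi\psi$ with the $t_\psi$ independent and uniform on $[-1,1]$, then*
$$\mathbb P\big(|\mathcal G(u)|\ge r^\nu W_{B_R}(u)\big)\ge1-r.$$

*Proof.* Constants in this proof depend only on $d$ and $s$, and $r$ is small enough to absorb them.

*Step 1: the family.* Fix a non-zero $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$. For $l\ge0$ put
$$R_l=R+3r-2^{1-l}r,\qquad\lambda_l=(2^{-l}r)^d,$$
so that $R_{l+1}-R_l=2^{-l}r$. Choose a $\lambda_l$-net of the sphere $\{|x|=R_l\}$ with at most $C\lambda_l^{1-d}$ points. The *bumps of level $l$* are the functions $\lambda_l^{s+d}\chi((\cdot-x)/\lambda_l)$ with $x$ in the net. The $C^s$ norms of all bumps sum to at most $C\sum_l\lambda_l\le Cr^d$.

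Next put $\nu_0=d(s+3d)+2$ and $\lambda=r^{\nu_0+1}$. Let $\Omega$ consist of the coordinate unit vectors and the normalized sums of two of them. For $\omega\in\Omega$ define the *laminate*
$$\psi_\omega=\lambda^{2s+1}\tilde\psi_\omega,\qquad\tilde\psi_\omega(x)=\chi(x/\lambda)\sin(\omega\cdot x/\lambda^2).$$
It satisfies $\|\psi_\omega\|_{C^s}\le C\lambda$. The bumps and laminates together form $\Psi(r,R)$, and (i) holds.

*Step 2: a likely event.* For $F\in C^2[-1,1]$, $t$ uniform on $[-1,1]$ and $j\in\{1,2\}$, the elementary van der Corput sublevel estimate states that
$$\mathbb P\Big(|F(t)|<\varepsilon^j\min_{[-1,1]}|F^{(j)}|\Big)\le2\varepsilon.\tag{4.1}$$
Indeed, if the minimum is positive, $F$ has at most two intervals of monotonicity, and the sublevel set has length at most $2\varepsilon$ in each.

We apply (4.1) in the variable $t_\psi$, conditionally on all the other coefficients:

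- for each bump of level $l$, with $j=1$, $\varepsilon=\lambda_l^d$, and $F$ each component of $a_u(0)$ and $b_u(0)$;
- for each laminate, with $j=2$, $\varepsilon=r^2$ and $F=\mathcal G(u)$.

The exceptional events have total probability at most $C\sum_l\lambda_l+Cr^2\le r$. Fix a realization outside all of them, and write $a=a_u$, $b=b_u$. We may assume that $W_{B_R}(u)>0$.

*Step 3: the fields are not small at the origin.* We use the point-picking argument familiar from geometric analysis. The numbers $H_l=\max_{|x|=R_l}|a(x)|$ are bounded, so some $l$ maximizes $\lambda_l^{s+3d}H_l$. For this $l$ we have $H_{l+1}\le CH_l$.

Choose $x_0$ with $|x_0|=R_l$ and $|a(x_0)|=H_l$. By (E1) and (E2) on $B_{R_{l+1}}$,
$$|a-a(x_0)|\le C\lambda_l(2^{-l}r)^{-1-d/2}H_{l+1}\le Cr^{1/2}H_l\quad\text{on }B(x_0,2\lambda_l).$$
Some bump $\psi$ of level $l$ is supported in this ball. Differentiating the equation and using the Green function gives
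$$\partial_{t_\psi}a(0)=-r\int e^u\psi\,\Gamma_ua.$$
By (E3), and since $a$ is almost constant on $\operatorname{supp}\psi$, one component of this vector has modulus at least $cr\lambda_l^{s+2d}H_l$.

The function $\partial_{t_\psi}^2p_u^f$ solves the equation in $B_{1/4}$. Lemma 2.3 and (E1) therefore give $|\partial_{t_\psi}^2a(0)|\le Cr^2\lambda_l^{2s+2d}H_l$ for every value of $t_\psi\in[-1,1]$. So the lower bound on the first derivative holds on the whole interval, with a smaller $c$. Step 2, the choice of $l$, and (E2) now yield
$$|a(0)|\ge cr\lambda_l^{s+3d}H_l\ge cr\lambda_0^{s+3d}H_0\ge r^{\nu_0}\|a\|_{L^2(B_R)}.\tag{4.2}$$
The same argument applies to $b$.

*Step 4: a laminate has a non-degenerate second derivative.* By (E1) and (4.2), on $B_\lambda$ we have
$$\lambda|\nabla a|+|a-a(0)|\le Cr|a(0)|,\tag{4.3}$$
and likewise for $b$. Fix $\omega\in\Omega$ and put $\varphi=\omega\cdot x/\lambda^2$. Split $a=a_\parallel+a_\perp$, where $a_\parallel=(a\cdot\omega)\omega$. With $V=e^u\chi(\cdot/\lambda)a_\perp$, define
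$$Z_1=-\lambda^2\nabla\big(\chi(\cdot/\lambda)(a\cdot\omega)\cos\varphi\big),\qquad Z_2=V\sin\varphi+\lambda^2\big((\nabla\cdot V)\omega-(\omega\cdot\nabla)V\big)\cos\varphi.$$
Clearly $P_uZ_1=Z_1$. Since $V\cdot\omega=0$, direct differentiation gives $\nabla\cdot Z_2=0$, and so $P_u(e^{-u}Z_2)=0$.

Both fields are supported in $B_\lambda$. By (4.3), $Z_1$ and $e^{-u}Z_2$ differ pointwise from $\tilde\psi_\omega a_\parallel$ and $\tilde\psi_\omega a_\perp$ by at most $C\lambda|a(0)|$. Hence
$$\|P_u(\tilde\psi_\omega a)-\tilde\psi_\omega a_\parallel\|_{L^2(D)}\le C\lambda^{1+d/2}|a(0)|.$$
Also $\int e^u\tilde\psi_\omega^2$ is comparable to $\lambda^d$. Writing $t$ for the coefficient of $\psi_\omega$, we obtain from (2.4) and (4.3) that
$$\partial_t^2\mathcal G(u)=r^2\lambda^{4s+2}\Big(\int e^u\tilde\psi_\omega^2\Big)\Big(a(0)^T(\mathrm{Id}-2\omega\omega^T)b(0)+O\big(r|a(0)||b(0)|\big)\Big).$$

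The matrices $\mathrm{Id}-2\omega\omega^T$ sum to $(d-2)\mathrm{Id}$ over the coordinate vectors. Their span over $\Omega$ thus contains $\mathrm{Id}$ and each $\omega\omega^T$, and hence all symmetric matrices. The symmetric part of $a(0)b(0)^T$ has Frobenius norm at least $|a(0)||b(0)|/\sqrt2$. So for some $\omega\in\Omega$,
$$|\partial_t^2\mathcal G(u)|\ge cr^2\lambda^{4s+2+d}|a(0)||b(0)|.$$
By Lemma 2.3, the third derivative is at most $Cr^3\lambda^{6s+3+d}|a(0)||b(0)|$ for all $t\in[-1,1]$. The lower bound therefore holds on the whole interval. Step 2 and (4.2) give
$$|\mathcal G(u)|\ge cr^{6+2\nu_0}\lambda^{4s+2+d}\,W_{B_R}(u),$$
which proves (ii). ∎

### 4.3. Designs with $k$ rounds

The next lemma says that knowing each variable to accuracy $\delta$ usually determines a polynomial to small relative error, however many variables there are. Its proof is in the appendix.

**Lemma 4.4.** *Let $Q$ be a polynomial of degree at most $\nu$, with absolutely summable coefficients, in countably many independent variables uniform on $[-1,1]$. Divide $[-1,1]$ into $1/\delta\in\mathbb N$ equal intervals, and let the $\sigma$-algebra $\mathcal F$ record which interval contains each variable. Then*
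$$\mathbb P\big(|Q-\mathbb E(Q|\mathcal F)|>\delta^{1/3}|Q|\big)\le C_\nu\,\delta^{1/(3\nu)}.$$

**Theorem 4.5 (Lower bound).** *Let Assumptions 2.1 hold, and let $n\ge n_0$, $1\le k\le n$ and $\sigma\in[0,1]$. For every design with $k$ rounds and every estimator $\hat u$, there is $u\in\mathcal U$ with*
$$\mathbb P_u\big(\|\hat u-u\|_{L^2}\ge cN^{-s}\big)\ge1/3.$$

*Proof.* We prove the bound with $k\log n$ in place of $N$, and then with $\log(n/\sigma)$.

*Step 1: the prior.* Set
$$\delta=n^{-6\nu},\qquad r_j=\delta^j,\qquad R^{(j)}=\tfrac14+4\sum_{i=j+1}^kr_i,\qquad\Psi_j=\Psi(r_j,R^{(j)}),\quad1\le j\le k.$$
For $i>j$, the members of $\Psi_i$ are supported in $B_{R^{(j)}}$. All members of all the families vanish on $B_*\subset B_{1/4}$.

Let $L$ be the least integer with $2^{-L}\le r_k^{\nu+1}$, so that $L\le Ck\log n$. Take $h$ from Lemma 4.2, with $c_1\le M/2$ so small that $\|h\|_{C^4}\le c_0/2$. Let the coefficients $T=(T_\psi)$ be independent and uniform on $[-\delta,\delta]$, and define
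$$\theta=\sum_{j=1}^k\sum_{\psi\in\Psi_j}T_\psi\psi,\qquad u_\pm=\theta\pm h.$$
Since $\|\theta\|_{C^s}\le2\delta^2$, for large $n$ we have $u_\pm\in\mathcal U$ and $\|u_\pm\|_{C^4}\le c_0$ for every value of $T$.

Let $\mathcal F_j$ be generated by the following information:

- the exact values of $T_\psi$ for $\psi\in\Psi_1,\dots,\Psi_j$;
- for every other $\psi$, which of $\delta^{-j}$ equal subintervals of $[-\delta,\delta]$ contains $T_\psi$.

These $\sigma$-algebras increase with $j$, and $\mathcal F_0$ is trivial.

*Step 2: $\mathcal F_j$ nearly determines a measurement made in round $j$.* We claim that for all $f,g$ there is an $\mathcal F_j$-measurable variable $z_j(f,g)$ with
$$\mathbb P\Big(\max_\pm|\Lambda_{u_\pm}(f,g)-z_j(f,g)|\le Cn^{-2}|z_j(f,g)|\ \Big|\ \mathcal F_{j-1}\Big)\ge1-Cn^{-2}.\tag{4.4}$$

Condition on $\mathcal F_{j-1}$, and write $r=r_j$ and $W=W_{B_{R^{(j)}}}$. For $\psi\in\Psi_i$ with $i\ge j$, we have $T_\psi=\bar T_\psi+rt_\psi$, where $\bar T_\psi$ is known and the $t_\psi$ are independent and uniform on $[-1,1]$. Apply Proposition 4.3 to $\Psi_j$, conditionally on the coefficients of the other families. With probability at least $1-r$,
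$$|\mathcal G(u_+)|\ge r^\nu W(u_+).\tag{4.5}$$

Now put
$$\phi=r\sum_{i>j}\sum_{\psi\in\Psi_i}t_\psi\psi,\qquad w=u_+-\phi,\qquad Q=\sum_{i=0}^\nu\frac1{i!}\,\partial_t^i\mathcal G(w+t\phi)\big|_{t=0}.$$
The function $\phi$ is supported in $B_{R^{(j)}}$ and $\|\phi\|_\infty\le r$. Lemma 2.3 gives $W(w)\le CW(u_+)$ and bounds the Taylor remainder by $Cr^{\nu+1}W(w)$. Together with Lemma 4.2, this gives
$$|\mathcal G(u_+)-Q|+|\mathcal G(u_+)-\mathcal G(u_-)|\le Cr^{\nu+1}W(u_+).$$
On the event (4.5), the right side is at most $C\delta|\mathcal G(u_+)|$.

Define $z_j(f,g)=\mathbb E(Q|\mathcal F_j)$. If we also condition on the coefficients of $\Psi_j$, then $w$ is fixed, and $Q$ is a polynomial of degree at most $\nu$ in the remaining $t_\psi$. Its coefficients are absolutely summable because $\sum\|\psi\|_\infty<\infty$. The further information in $\mathcal F_j$ is exactly that described in Lemma 4.4. Hence $|Q-z_j(f,g)|\le n^{-2}|Q|$ except with probability $Cn^{-2}$. Combining the three relative errors proves (4.4). The map $z_j$ is bounded and bilinear in $(f,g)$, so it is jointly measurable.

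*Step 3: comparison with a common experiment.* Fix the design. Let $\mathbb P_\pm$ be the joint law of $T$, the seed and the data when the state is $u_\pm$. Let $\mathbb P_0$ be their joint law when each $y_i$ in round $j$ is instead drawn from $\mathbb Q_{z_j(f_i,g_i)}$. Coupling the observations one at a time gives
$$d_{\rm TV}(\mathbb P_0,\mathbb P_\pm)\le\sum_{j=1}^k\ \sum_{i\in\text{round }j}\mathbb E_0\,d_{\rm TV}\big(\mathbb Q_{z_j(f_i,g_i)},\mathbb Q_{\Lambda_{u_\pm}(f_i,g_i)}\big).$$

Under $\mathbb P_0$, the data before round $j$ depend on $T$ only through $\mathcal F_{j-1}$. The pairs used in round $j$ are therefore conditionally independent of $T$ given $\mathcal F_{j-1}$, and (4.4) applies to them. By Lemma 4.1, each summand is at most $Cn^{-2}$. Thus $d_{\rm TV}(\mathbb P_+,\mathbb P_-)\le C/n$.

Since $u_+-u_-=2h$, the two events $\{\|\hat u-u_\pm\|_{L^2}<\|h\|_{L^2}\}$ are disjoint. So for one choice of sign,
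$$\mathbb P_\pm\big(\|\hat u-u_\pm\|_{L^2}\ge\|h\|_{L^2}\big)\ge\tfrac12-C/n>\tfrac13.$$
This probability is an average over $T$, so the bound holds for some fixed state in $\mathcal U$. Finally, $\|h\|_{L^2}\ge c(k\log n)^{-s}$.

*Step 4: additive noise.* If $\sigma>0$, take $\theta=0$ and $L=\lceil\log_2(n^2/\sigma)\rceil\le C\log(n/\sigma)$. Lemma 4.2 gives $\|\Lambda_h-\Lambda_{-h}\|\le C\sigma n^{-2}$. By Lemma 4.1 and the same coupling, the laws of the data under $\pm h$ are within $C/n$ in total variation. The last part of Step 3 now gives the bound with $\log(n/\sigma)$. ∎

*Remark 4.6.* Theorem 4.5 remains true if a known number, chosen together with $(f_i,g_i)$, is subtracted from $\Lambda_u(f_i,g_i)$ before the noise acts. This includes difference data $\Lambda_u-\Lambda_0$. Adding a constant to $\mathcal G$ changes neither its derivatives nor the degree of $Q$, so the proof is the same.

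## 5. Conclusions and future work

For the Calderón problem with $k\le n^\kappa$ rounds, each round increases the resolvable frequency $N$ by an amount of order $\log n$, until the additive noise stops it at $\log(n/\sigma)$. The additive term, which in [8] weakens the conditions needed for well-posedness, thus also sets the limit of resolution. Algebraic rates require both polynomially many rounds and $\sigma\le\exp(-n^c)$ for some $c>0$. Our model assumes that the boundary data can be applied exactly.

We have not determined the exponent for fully adaptive designs. Theorem 2.2 gives only
$$c(n\log n)^{-s}\le\mathcal R(n,n,0)\le Cn^{-s/(2d-1)}.$$
The case $d=2$, conductivities that are unknown up to the boundary, and posterior contraction at every fixed true state are also left open.

## Appendix A. Additional proofs

*Proof of Proposition 2.4.* It suffices to treat large $T$. Put
$$\varepsilon=\|\Lambda_{u_1}-\Lambda_{u_2}\|,\qquad q_i=\tfrac12\Delta u_i+\tfrac14|\nabla u_i|^2,\qquad q=q_1-q_2.$$
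The $q_i$ are supported in $\overline B_{1/2}$ and bounded in $H^{s-2}$. The substitution $w=e^{u_i/2}p$ turns the conductivity equation into $(-\Delta+q_i)w=0$ without changing the Cauchy data. For complex solutions $w_i$ of these equations, integration by parts gives Alessandrini's inequality
$$\Big|\int_Dq\,w_1w_2\Big|\le C\varepsilon\|w_1\|_{H^1(D)}\|w_2\|_{H^1(D)}.$$

We use the following result of [18], which applies because $s-2>d/2$. If $\zeta\in\mathbb C^d$ satisfies $\zeta\cdot\zeta=0$ and $|\zeta|\ge C$, then $(-\Delta+q_i)w=0$ has a solution $e^{\zeta\cdot x}(1+v_i)$ with $\|v_i\|_{H^{s-2}(D)}\le C/|\zeta|$.

For $|\xi|\le T$, choose orthonormal vectors $\omega_1,\omega_2$ orthogonal to $\xi$, and use these solutions with
$$\zeta_{1,2}=-\tfrac i2\xi\pm\big(T\omega_1+i\sqrt{T^2-|\xi|^2/4}\ \omega_2\big).$$
Let $V_\xi$ be $v_1+v_2+v_1v_2$ multiplied by a fixed cutoff in $C_c^\infty(D)$ that equals one on $B_{1/2}$. Then
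$$|\hat q(\xi)|\le|\widehat{qV_\xi}(\xi)|+Ce^{CT}\varepsilon.$$
Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Since $V_\xi$ is supported in $D$ and $\|V_\xi\|_{H^{s-2}}\le C/T$, we have $|\hat V_\xi|\le CT^{-1}\langle\cdot\rangle^{2-s}$, uniformly in $\xi$. Peetre's inequality gives, for $|\xi|\le T$,
$$\langle\xi\rangle^{-2}|\hat q(\xi)|\le CT^{-1}\big((\langle\cdot\rangle^{-2}|\hat q|)*\langle\cdot\rangle^{4-s}\big)(\xi)+Ce^{CT}\varepsilon.$$
The kernel is integrable because $s>d+4$. Using Young's inequality on $|\xi|\le T$ and the $H^{s-2}$ bound on $|\xi|>T$, we get
$$\|q\|_{H^{-2}}\le CT^{-1}\|q\|_{H^{-2}}+Ce^{CT}\varepsilon+CT^{-s}.$$
For large $T$ the first term on the right can be absorbed.

It remains to show that $\|u_1-u_2\|_{L^2}\le C\|q\|_{H^{-2}}$. With $\gamma=e^{(u_1+u_2)/2}$, we have $\nabla\cdot(\gamma\nabla(u_1-u_2))=2\gamma q$. Let $\varphi\in H^2(D)\cap H_0^1(D)$ solve $\nabla\cdot(\gamma\nabla\varphi)=u_1-u_2$. Since $q$ is supported in $\overline B_{1/2}$, elliptic regularity gives
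$$\|u_1-u_2\|_{L^2}^2=2\int\gamma q\varphi\le C\|q\|_{H^{-2}}\|\varphi\|_{H^2(D)}\le C\|q\|_{H^{-2}}\|u_1-u_2\|_{L^2}.\qquad∎$$

*Proof of Lemma 4.1.* Translating a function of bounded variation by $t$ changes it by at most $C|t|$ in $L^1$. If $\sigma>0$, conditioning on $\eta^m$ therefore gives the bound $C\,\mathbb E|\eta^m|\,|z-z'|/\sigma$.

For the bound $C|z-z'|/|z|$, we may assume $z\ne0$ and $|z-z'|\le|z|/2$. Adding independent noise does not increase total variation, so it suffices to compare $z\eta^m$ with $z'\eta^m$. On each half-line, $\log|\eta^m|$ has the sub-probability density $e^x\rho_m(\pm e^x)$, which is of bounded variation. Replacing $z$ by $z'$ translates it by $\log(z'/z)$, and $|\log(z'/z)|\le2|z-z'|/|z|$. ∎

*Proof of Lemma 4.4.* We establish two inequalities for finitely many variables. Both extend to countably many by uniform approximation.

The first is the Carbery–Wright inequality [5]. For a polynomial of degree at most $\nu$ under a log-concave probability measure, in any dimension,
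$$\mathbb P(|Q|<\varepsilon\|Q\|_2)\le C\nu\,\varepsilon^{1/\nu}.\tag{A.1}$$

For the second, let $\Pi_i$ average the $i$th variable over its subinterval, and let $\mathbb E_i$ average it over $[-1,1]$. For a polynomial $\pi$ in one variable of degree at most $\nu$, equivalence of norms gives $\|\pi'\|_\infty\le C_\nu\|\pi-\mathbb E\pi\|_2$. Hence
$$\|Q-\Pi_iQ\|_2\le C_\nu\delta\,\|Q-\mathbb E_iQ\|_2.$$
The $\Pi_i$ are commuting orthogonal projections whose product is $\mathbb E(\cdot|\mathcal F)$. Each term in the Legendre expansion of $Q$ involves at most $\nu$ variables. Therefore
$$\|Q-\mathbb E(Q|\mathcal F)\|_2^2\le\sum_i\|Q-\Pi_iQ\|_2^2\le C_\nu\delta^2\sum_i\|Q-\mathbb E_iQ\|_2^2\le C_\nu\,\nu\,\delta^2\|Q\|_2^2.\tag{A.2}$$

The lemma is trivial if $\|Q\|_2=0$. Otherwise, (A.2) and Chebyshev's inequality give $|Q-\mathbb E(Q|\mathcal F)|\le\delta^{2/3}\|Q\|_2$ except with probability $C_\nu\delta^{2/3}$. By (A.1), $|Q|\ge\delta^{1/3}\|Q\|_2$ except with probability $C_\nu\delta^{1/(3\nu)}$. Together these prove the lemma. ∎
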